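\documentclass[12pt]{article}
\usepackage{natbib}
\bibpunct[,]{(}{)}{;}{a}{,}{,}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}

\newcommand{\sign}{\operatorname{sign}}
\newcommand{\betah}{\hat{\beta}}
\newcommand{\betahg}{\hat{\beta}^{\mathcal{G}}}
\newcommand{\lamg}{\lambda^{\mathcal{G}}}
\newcommand{\fg}{\nabla f^{\mathcal{G}}}
\newcommand{\gmax}{\overline{g}}

\title{\bf A Short Level-Set Proof of the Optimality Condition for SLOPE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sorted $L_1$ penalization estimator (SLOPE) selects regression coefficients and fuses them into groups of equal absolute value.
Nomura's exact path algorithm for SLOPE rests on a theorem that characterizes the optimum by partial sums of the gradient within each group.
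This study gives a short, self-contained proof of that theorem.
One integration over level sets shows that a weighted Lasso penalty lies below the SLOPE penalty and touches it at the candidate solution, which gives sufficiency.
One perturbation gives necessity.
The proof uses no rearrangement inequality, subdifferential calculus or description of a polytope, and it does not need the convexity of the penalty.
The same level-set inequality also proves the extremal property of the quasi-spherical OSCAR weights.
\end{abstract}

\section{Introduction}
This study concerns the optimality condition for regression with a sorted $L_1$ penalty.
SLOPE~\citep{bogdan2015}, also known as ordered weighted $L_1$ regularization~\citep{zeng2014}, contains the Lasso~\citep{tibshirani1996} and OSCAR~\citep{bondell2008} as special cases.
For a loss function $f$ and weights $0\le\lambda_1\le\cdots\le\lambda_p$, it minimizes
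\begin{equation}\label{slope}
h(\beta)=f(\beta)+J_\lambda(\beta),\qquad J_\lambda(\beta)=\sum_{i=1}^p\lambda_i|\beta|_{(i)},
\end{equation}
over $\beta\in\mathbb{R}^p$, where $|\beta|_{(1)}\le\cdots\le|\beta|_{(p)}$ are the sorted absolute coefficients.
Theorem~1 of \citet{nomura2020} characterizes the minimizer by $p$ scalar conditions, which determine when a group splits along the solution path.
The original proof of sufficiency restricts the competing vector to a small neighborhood, sorts its increments within each group, applies the Hardy--Littlewood--P\'olya rearrangement inequality, and sums by parts.

The theorem can also be derived from the subdifferential of $J_\lambda$, for which several descriptions are available.
\citet{larsson2020} obtained one in terms of cumulative sums by treating the groups separately.
\citet{bu2019} and \citet{schneider2020} used doubly stochastic matrices and faces of the signed permutahedron, respectively.
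\citet{hejny2023} gave a concise derivation of the subdifferential as a convex hull; turning it into partial-sum inequalities takes a majorization theorem such as that of \citet{rado1952}.
\citet{elvira2021} and \citet{bogdan2022} worked from the formula for the dual norm.
A later path algorithm is due to \citet{dupuis2024}.

This study proves the theorem without determining the subdifferential.
The main observation is that different groups draw on different entries of $\lambda$.
The conditions of the theorem can therefore be added over the groups to bound the gradient on an \emph{arbitrary} set of indices.
Applying this bound to the level sets of any competing vector proves global optimality at once.

Two ingredients come from earlier work.
The level-set integral is the standard representation of a Lov\'asz extension, and the inequality it yields (Lemma~\ref{lemma}) is the elementary half of the greedy theorem for polymatroids~\citep{edmonds1970,lovasz1983,bach2013}.
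For SLOPE, it amounts to one half of the dual norm formula in Lemma~1 of \citet{zeng2014}.
The perturbation used for necessity is that of \citet{nomura2020}, with its cases merged and its sign chosen so that zero coefficients move as well.
Both arguments are given in full in Section~2.
Section~3 applies the same lemma to Nomura's second theorem, on the quasi-spherical weights.

\section{Optimality condition for SLOPE}
Throughout this section, $f:\mathbb{R}^p\to\mathbb{R}$ is convex and differentiable.
The strong convexity assumed by \citet{nomura2020} is not needed, and the weights may be tied or zero.

\subsection{Notation}
We follow the notation of \citet{nomura2020}.
Fix $\betah\in\mathbb{R}^p$, let $\betahg_1<\cdots<\betahg_{\gmax}$ be its distinct nonzero absolute values, and put $\betahg_0=0$.
The fused groups are $G_g=\{i:|\betah_i|=\betahg_g\}$ for $g=0,\dots,\gmax$, of which only $G_0$ can be empty.
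Write $p_g=|G_g|$, $q_0=0$ and $q_{g+1}=q_g+p_g$, so that the weights attached to $G_g$ are $\lambda_{q_g+1},\dots,\lambda_{q_{g+1}}$.

With $\nabla f_i$ denoting the $i$-th partial derivative, set
\begin{equation*}
s_i=\begin{cases}-\sign(\betah_i)&\text{if }\betah_i\ne0,\\ \sign(\nabla f_i(\betah))&\text{if }\betah_i=0,\end{cases}
\qquad c_i=s_i\nabla f_i(\betah).
\end{equation*}
We take $\sign(0)=1$, a choice that does not affect $c$.
For a vector $v$ and an index set $A$, write $v(A)=\sum_{i\in A}v_i$.

Let $o(1),\dots,o(p)$ list the members of $G_0,G_1,\dots,G_{\gmax}$ in turn, each group in non-decreasing order of $c_i$.
For $0\le g\le\gmax$ and $1\le k\le p_g$, define the \emph{tail} $B_{g,k}=\{o(q_g+k),\dots,o(q_{g+1})\}$ of $G_g$ and the sums
\begin{equation*}
\fg_{g,k}(\betah)=c(B_{g,k}),\qquad \lamg_{g,k}=\sum_{i=q_g+k}^{q_{g+1}}\lambda_i .
\end{equation*}
Finally, let $\Lambda_m=\lambda_{p-m+1}+\cdots+\lambda_p$ be the sum of the $m$ largest weights, with $\Lambda_0=0$.

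\subsection{Level sets and the optimality condition}
The following inequality compares a weighted Lasso penalty with $J_\lambda$.

\begin{lemma}\label{lemma}
If $v\in\mathbb{R}^p$ satisfies $v(A)\le\Lambda_{|A|}$ for all $A\subseteq\{1,\dots,p\}$, then $\sum_i v_i|\beta_i|\le J_\lambda(\beta)$ for all $\beta\in\mathbb{R}^p$.
\end{lemma}

\begin{proof}
Let $A_t=\{i:|\beta_i|>t\}$.
The sorted values $|\beta|_{(i)}$ that exceed $t$ are the last $|A_t|$ of them.
Since $a=\int_0^\infty\mathbf{1}\{a>t\}\,dt$ for $a\ge0$, we have
\begin{equation*}
\sum_{i=1}^p v_i|\beta_i|=\int_0^\infty v(A_t)\,dt\le\int_0^\infty\Lambda_{|A_t|}\,dt=\sum_{i=1}^p\lambda_i|\beta|_{(i)}.\qedhere
\end{equation*}
\end{proof}

\begin{theorem}[\citealp{nomura2020}, Theorem 1]\label{theorem1}
The function $h$ in \eqref{slope} attains its global minimum at $\betah$ if and only if
\begin{align}
\lamg_{g,1}-\fg_{g,1}(\betah)&=0, && g=1,\dots,\gmax,\label{cond1}\\
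\lamg_{0,k}-\fg_{0,k}(\betah)&\ge0, && k=1,\dots,p_0,\label{cond2}\\
\lamg_{g,k}-\fg_{g,k}(\betah)&\ge0, && g=1,\dots,\gmax,\ k=2,\dots,p_g.\label{cond3}
\end{align}
\end{theorem}

\begin{proof}
For sufficiency, assume \eqref{cond1}--\eqref{cond3}.
The sum of $c$ over any $m$ members of a group is at most its sum over the tail of size $m$, and hence at most the sum of the last $m$ weights of that group.
Adding over the groups, we bound any $c(A)$ by a sum of $|A|$ weights with distinct indices, so $c(A)\le\Lambda_{|A|}$.

For $i\in G_g$ with $g\ge1$, the same bound within the group gives $c(G_g\setminus\{i\})\le\lamg_{g,1}=c(G_g)$, so $c_i\ge0$.
On $G_0$ this holds by definition.
Thus $c_i=|\nabla f_i(\betah)|$ for all $i$, and Lemma~\ref{lemma} yields
\begin{equation}\label{minorant}
J_\lambda(\beta)\ \ge\ \sum_{i=1}^p c_i|\beta_i|\ \ge\ -\langle\nabla f(\betah),\beta\rangle\qquad\text{for all }\beta\in\mathbb{R}^p.
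\end{equation}
At $\beta=\betah$, all three expressions equal $\sum_{g\ge1}c(G_g)\betahg_g$, by \eqref{cond1} and the definition of $c$.
The convexity of $f$ now gives
\begin{equation*}
h(\beta)-h(\betah)\ \ge\ f(\beta)-f(\betah)-\langle\nabla f(\betah),\beta-\betah\rangle\ \ge\ 0 .
\end{equation*}

For necessity, let $\betah$ be a minimizer and put $\beta(t)=\betah-t\sum_{i\in B_{g,k}}s_ie_i$, where $e_i$ is the $i$-th unit vector.
For small $t>0$, this adds $t$ to the absolute values in the tail $B_{g,k}$, and $o$ still sorts the absolute values.
Hence $J_\lambda$ changes by exactly $t\lamg_{g,k}$, and
\begin{equation*}
0\ \le\ \frac{h(\beta(t))-h(\betah)}{t}\ \longrightarrow\ \lamg_{g,k}-\fg_{g,k}(\betah)\qquad\text{as }t\downarrow0 .
\end{equation*}
This gives \eqref{cond2} and \eqref{cond3}.
If $g\ge1$ and $k=1$, the whole group moves.
Since $\betahg_g>\betahg_{g-1}\ge0$, the same computation then applies to small $t<0$ with the inequality reversed, which gives \eqref{cond1}.
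\end{proof}

\begin{remark}
The closest alternative is the route through the dual norm.
Written out in full, it has five steps:
\begin{enumerate}
\item[(i)] show that $J_\lambda$ is a norm for $\lambda\ne0$, and reduce optimality to $-\nabla f(\betah)\in\partial J_\lambda(\betah)$;
\item[(ii)] identify $\partial J_\lambda(\betah)$ with the vectors $v$ in the dual unit ball that satisfy $\langle v,\betah\rangle=J_\lambda(\betah)$;
\item[(iii)] compute the dual norm;
\item[(iv)] show that the single equality in (ii) forces one equality for each nonzero group, as in Proposition~2.1 of \citet{bogdan2022};
\item[(v)] translate, in both directions, between partial sums of the globally sorted $|v_i|$ and signed partial sums within groups.
\end{enumerate}
The proof above keeps one inequality from (iii) and one direction of (v), and it does without (i), (ii) and (iv).
Compared with the original proof, it removes the neighborhood of $\betah$, the second ordering, the rearrangement inequality and the passage from local to global optimality.
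The groupwise summation by parts becomes the single line that proves Lemma~\ref{lemma}.
\end{remark}

\section{Quasi-spherical OSCAR}
This section turns to the weights whose contour surface is closest to a sphere.
Listed in non-decreasing order, the quasi-spherical OSCAR (QS-OSCAR) weights of \citet{nomura2020} are the positive multiples of
\begin{equation*}
w_i=\sqrt{p-i+1}-\sqrt{p-i},\qquad i=1,\dots,p .
\end{equation*}
The $m$ largest entries of $w$ sum to $\sqrt m$.
These weights were found earlier by \citet{barni2000} for the minimax approximation of the Euclidean norm; see Section~2.3 of \citet{celebi2010}.
Their extremal property follows from two applications of Lemma~\ref{lemma}.

\begin{theorem}[\citealp{nomura2020}, Theorem 2]\label{theorem2}
Let $0\le\lambda_1\le\cdots\le\lambda_p$ with $\lambda\ne0$, let $r>0$, and put $\rho_p=\|w\|$. Then
\begin{equation*}
\frac{\max_{\|\beta\|=r}J_\lambda(\beta)}{\min_{\|\beta\|=r}J_\lambda(\beta)}\ \ge\ \rho_p ,
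\end{equation*}
with equality exactly when $\lambda=\eta w$ for some $\eta>0$. Moreover, $\rho_p\le\sqrt{1+\log p}$.
\end{theorem}

\begin{proof}
By homogeneity, take $r=1$.
The maximum is $\|\lambda\|$ by the Cauchy--Schwarz inequality, and it is attained at $\lambda/\|\lambda\|$.
Let $\mu>0$ be the minimum.
Evaluating $J_\lambda$ at a unit vector with $m$ entries equal to $1/\sqrt m$ gives $\mu\sqrt m\le\Lambda_m$.
Lemma~\ref{lemma} therefore applies with $v=\mu w$ and $\beta=w$, and
\begin{equation*}
\mu\|w\|^2\le J_\lambda(w)=\langle\lambda,w\rangle\le\|\lambda\|\,\|w\| .
\end{equation*}
Thus $\|\lambda\|/\mu\ge\rho_p$, and equality forces $\lambda$ to be a positive multiple of $w$.

For the converse, we may scale so that $\lambda=w$.
If $\|\beta\|=1$, then $v_i=|\beta_i|$ satisfies $v(A)\le\sqrt{|A|}=\Lambda_{|A|}$ by the Cauchy--Schwarz inequality.
Lemma~\ref{lemma} gives $J_\lambda(\beta)\ge\|\beta\|^2=1$, so $\mu\ge1$ and $\|\lambda\|/\mu\le\rho_p$.

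Finally, $\sqrt i-\sqrt{i-1}\le1/\sqrt i$ gives $\rho_p^2\le\sum_{i=1}^p1/i\le1+\log p$.
\end{proof}

\section{Conclusion}
This study gave an elementary proof of the optimality condition behind the exact path algorithm for SLOPE, valid for every differentiable convex loss.
The condition is necessary because each tail of a group can be raised, and each nonzero group lowered, without disturbing the order of the coefficients.
It is sufficient because it makes the absolute gradient the weight vector of a Lasso penalty that touches the SLOPE penalty from below.
The level-set inequality behind this comparison also identifies QS-OSCAR as the most nearly spherical design.

\begin{thebibliography}{}

\bibitem[Bach, 2013]{bach2013}
Bach, F. (2013),
\newblock ``Learning with submodular functions: a convex optimization perspective,''
\newblock {\em Foundations and Trends in Machine Learning}, 6(2--3), 145--373.

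\bibitem[Barni et~al., 2000]{barni2000}
Barni, M., Buti, F., Bartolini, F., and Cappellini, V. (2000),
\newblock ``A quasi-Euclidean norm to speed up vector median filtering,''
\newblock {\em IEEE Transactions on Image Processing}, 9(10), 1704--1709.

\bibitem[Bogdan et~al., 2015]{bogdan2015}
Bogdan, M., van~den Berg, E., Sabatti, C., Su, W., and Cand\`es, E.~J. (2015),
\newblock ``SLOPE---adaptive variable selection via convex optimization,''
\newblock {\em Annals of Applied Statistics}, 9(3), 1103--1140.

\bibitem[Bogdan et~al., 2022]{bogdan2022}
Bogdan, M., Dupuis, X., Graczyk, P., Ko{\l}odziejek, B., Skalski, T., Tardivel, P., and Wilczy\'nski, M. (2022),
\newblock ``Pattern recovery by SLOPE,''
\newblock {\em arXiv preprint arXiv:2203.12086}.

\bibitem[Bondell and Reich, 2008]{bondell2008}
Bondell, H.~D., and Reich, B.~J. (2008),
\newblock ``Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR,''
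\newblock {\em Biometrics}, 64(1), 115--123.

\bibitem[Bu et~al., 2019]{bu2019}
Bu, Z., Klusowski, J., Rush, C., and Su, W. (2019),
\newblock ``Algorithmic analysis and statistical estimation of SLOPE via approximate message passing,''
\newblock {\em arXiv preprint arXiv:1907.07502}.

\bibitem[Celebi et~al., 2010]{celebi2010}
Celebi, M.~E., Celiker, F., and Kingravi, H.~A. (2010),
\newblock ``On Euclidean norm approximations,''
\newblock {\em arXiv preprint arXiv:1008.4870}.

\bibitem[Dupuis and Tardivel, 2024]{dupuis2024}
Dupuis, X., and Tardivel, P. (2024),
\newblock ``The solution path of SLOPE,''
\newblock In {\em Proceedings of the 27th International Conference on Artificial Intelligence and Statistics}, PMLR 238, 775--783.

\bibitem[Edmonds, 1970]{edmonds1970}
Edmonds, J. (1970),
\newblock ``Submodular functions, matroids, and certain polyhedra,''
\newblock In {\em Combinatorial Structures and Their Applications}, Gordon and Breach, 69--87.

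\bibitem[Elvira and Herzet, 2021]{elvira2021}
Elvira, C., and Herzet, C. (2021),
\newblock ``Safe rules for the identification of zeros in the solutions of the SLOPE problem,''
\newblock {\em arXiv preprint arXiv:2110.11784}.

\bibitem[Hejn\'y et~al., 2023]{hejny2023}
Hejn\'y, I., Wallin, J., and Bogdan, M. (2023),
\newblock ``Weak pattern convergence for SLOPE and its robust versions,''
\newblock {\em arXiv preprint arXiv:2303.10970}.

\bibitem[Larsson et~al., 2020]{larsson2020}
Larsson, J., Bogdan, M., and Wallin, J. (2020),
\newblock ``The strong screening rule for SLOPE,''
\newblock {\em arXiv preprint arXiv:2005.03730}.

\bibitem[Lov\'asz, 1983]{lovasz1983}
Lov\'asz, L. (1983),
\newblock ``Submodular functions and convexity,''
\newblock In {\em Mathematical Programming: The State of the Art}, Springer, 235--257.

\bibitem[Nomura, 2020]{nomura2020}
Nomura, S. (2020),
\newblock ``An exact solution path algorithm for SLOPE and quasi-spherical OSCAR,''
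\newblock {\em arXiv preprint arXiv:2010.15511}.

\bibitem[Rado, 1952]{rado1952}
Rado, R. (1952),
\newblock ``An inequality,''
\newblock {\em Journal of the London Mathematical Society}, 27, 1--6.

\bibitem[Schneider and Tardivel, 2020]{schneider2020}
Schneider, U., and Tardivel, P. (2020),
\newblock ``The geometry of uniqueness, sparsity and clustering in penalized estimation,''
\newblock {\em arXiv preprint arXiv:2004.09106}.

\bibitem[Tibshirani, 1996]{tibshirani1996}
Tibshirani, R. (1996),
\newblock ``Regression shrinkage and selection via the lasso,''
\newblock {\em Journal of the Royal Statistical Society, Series B}, 58(1), 267--288.

\bibitem[Zeng and Figueiredo, 2014]{zeng2014}
Zeng, X., and Figueiredo, M.~A.~T. (2014),
\newblock ``The ordered weighted $\ell_1$ norm: atomic formulation, projections, and algorithms,''
\newblock {\em arXiv preprint arXiv:1409.4271}.

\end{thebibliography}
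\end{document}
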